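# Optimal residuals and nonlinear prediction for stationary time series with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The residuals used in conditional-sum-of-squares estimation of a long memory model differ from the innovations by a mean squared error of order $1/n$. We ask how well an arbitrary function of the observations can do. For a fractional model with memory parameter $d$, whose independent, identically distributed innovations have unit variance and Fisher information $J$, we show that $n$ times the least possible error tends to
$$J^{-1}\left[d^2+\pi^{-2}\operatorname{arsinh}^2\{(J-1)^{1/2}\sin\pi d\}\right].$$
The same limit governs the excess error of the best nonlinear predictor from a finite past, and it reduces to the known linear constant $d^2$ only under Gaussianity. The result covers every innovation distribution with finite variance, every $d<\frac12$, and any finite number of spectral poles and zeros. We also obtain a non-Gaussian form of the Fisher–Hartwig exponent in the entropy of the sample.

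## 1. Introduction

Let $\varepsilon_t$, $t\in\mathbb Z$, be independent and identically distributed (iid), with zero mean and unit variance, and let
$$x_t=\sum_{j=0}^\infty\beta_j\varepsilon_{t-j},\qquad \sum_{j=0}^\infty\beta_js^j=\frac1{\alpha(s)},\tag{1.1}$$
where
$$\alpha(s)=\sum_{j=0}^\infty\alpha_js^j=\alpha^*(s)\prod_{k=1}^q(1-\zeta_ks)^{d_k}.\tag{1.2}$$
Here $q\ge1$, the $\zeta_k$ are distinct points of the unit circle, and the $d_k$ are non-zero and less than $\frac12$. Non-real $\zeta_k$ occur in conjugate pairs with equal $d_k$. The function $\alpha^*$ has real coefficients, is analytic and zero-free on a disc of radius exceeding 1, and satisfies $\alpha^*(0)=1$. These conditions are assumed throughout. They include fractional autoregressive integrated moving average (FARIMA) models, their seasonal and cyclic versions, and overdifferenced series.

Conditional-sum-of-squares (CSS) estimation replaces $\varepsilon_t$ by the truncated residual
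$$e_t=\sum_{j=0}^{t-1}\alpha_jx_{t-j}.\tag{1.3}$$
Under long memory Robinson [13, 14] used the bound
$$E(e_t-\varepsilon_t)^2\le Kt^{-1},\tag{1.4}$$
$K$ denoting a generic constant. He pointed out in [14] that (1.4) narrowly fails to make the truncation negligible by the Schwarz inequality, so that a finer argument is needed. Godet [6] showed that the order in (1.4) is exact for fractional noise.

It is natural to ask how much of this error is the fault of (1.3), and how much is unavoidable. Let $\mathcal F_n$ be the $\sigma$-field generated by $x_1,\dots,x_n$, and define
$$Q_n=E\{\varepsilon_n-E(\varepsilon_n\mid\mathcal F_n)\}^2,\qquad P_n=E\{x_n-E(x_n\mid\mathcal F_{n-1})\}^2-1.\tag{1.5}$$
Thus $Q_n$ is the error of the best residual, and $P_n$ is the cost in prediction of not observing the infinite past.

The linear analogue of $P_n$ is well understood; see Babayan and Ginovyan [1]. Ibragimov and Solev [8] found its order to be $1/n$. Inoue [9, 10] obtained the equivalent $d^2/n$ for FARIMA and other models, and Chigansky and Kleptsyna [4] did so for fractional Gaussian noise. For several singularities, the constant $\sum d_k^2$ is contained in the results of Deift, Its and Krasovsky [5].

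Unless $\varepsilon_t$ is Gaussian, however, the conditional expectations in (1.5) are generally nonlinear. Kanter [11] and Shepp, Slepian and Wyner [15] gave bounds and special cases for nonlinear prediction of moving averages, and Breidt and Hsu [2] gave algorithms. We know of no earlier determination of the order of (1.5) under non-Gaussian long memory.

The answer depends on the distribution of $\varepsilon_t$ only through
$$J=\sup_\phi\frac{\{E\phi'(\varepsilon_0)\}^2}{E\phi^2(\varepsilon_0)},\tag{1.6}$$
where $\phi$ ranges over continuously differentiable functions of compact support with $E\phi^2(\varepsilon_0)>0$. By Theorem 4.2 in Chapter 4 of Huber [7], $J<\infty$ if and only if $\varepsilon_0$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$, and $J$ then equals this integral. We have $J\ge1$, with equality only in the Gaussian case. Put
$$\Phi(J)=\sum_{k=1}^q(d_k^2+\kappa_k^2),\qquad \sinh\pi\kappa_k=(J-1)^{1/2}\sin\pi d_k.\tag{1.7}$$

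We prove that $nP_n$ and $nQ_n$ tend to $\Phi(J)/J$, interpreted as zero if $J=\infty$. Consequently some residual improves on the order in (1.4) if and only if $J=\infty$. Since $\kappa_k^2<(J-1)d_k^2$ for $J>1$, linear prediction is optimal to order $1/n$ if and only if the innovations are Gaussian. For a FARIMA model with $d=0.4$, the constant is about $0.39$ for truncation, $0.16$ for the best linear rule, and $0.12$ for the best rule under Laplace innovations.

We take $\alpha$ and the innovation distribution as known, so the lower bound applies also to rules which estimate them. The separate cost of CSS parameter estimation in prediction is studied by Chan, Huang and Ing [3].

Section 2 describes the truncation error. Section 3 constructs optimal weights by a Wiener–Hopf factorization, and Section 4 proves the main theorem. Its upper bound transforms residuals by a score function, as in the filter of Masreliez [12]. Its lower bound combines a covariance inequality of Van Trees type with Stein's leave-one-out argument. Section 5 treats the entropy of the sample.

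## 2. The truncation error

Two elementary facts are used repeatedly.

(R) Suppose that $h_n(t)\to h(r)$ whenever $t/n\to r$, for all but finitely many $r>0$, and that $|h_n(t)|\le K\min\{(t/n)^{\eta-1},(t/n)^{-\eta-1}\}$ for some $\eta>0$. If $|\zeta|=1$, then $n^{-1}\sum_{t\ge1}\zeta^th_n(t)$ tends to $\int_0^\infty h$ when $\zeta=1$, and to zero otherwise. Indeed $h_n(\lceil nr\rceil)\to h(r)$ in $L^1$, and the claim is clear for indicators of intervals.

(U) If the $Z_j$ are iid with zero mean and finite variance, the variables $(\sum w_jZ_j)^2$ with $\sum w_j^2\le K$ are uniformly integrable. To see this, split $Z_j$ into a bounded centred part, whose sums have bounded fourth moments, and a part of small variance.

Let $m_k\ge0$ be the integer for which $\delta_k=d_k+m_k\in[-\frac12,\frac12)$. Put $m=\sum m_k$, $\delta^+=\max\delta_k$, and
$$p(s)=\sum_{j=0}^mp_js^j=\prod_k(1-\zeta_ks)^{m_k},\qquad\tilde\alpha=p\alpha,\qquad\tilde\beta=1/\tilde\alpha.$$
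Then $x_t=\sum p_jy_{t-j}$, where $y_t=\sum\tilde\beta_j\varepsilon_{t-j}$. From now on $e_t=\sum_{j<t}\tilde\alpha_jy_{t-j}$, which is (1.3) when $m=0$. We have
$$e_t=\varepsilon_t+u_t,\qquad u_t=\sum_{j=0}^\infty\lambda_{tj}\varepsilon_{-j},\qquad\lambda_{tj}=\sum_{\mu=0}^{t-1}\tilde\alpha_\mu\tilde\beta_{t+j-\mu}.\tag{2.1}$$

For $l\ge1$ let $A_{klt}$ be the coefficient of $s^{t-1}$ in $\tilde\alpha(s)(1-\zeta_ks)^{-l}$. Let $B_{kj}$ be the coefficient of $s^j$ in $\tilde\beta(s)(1-\zeta_ks)^{-1}$.

We use Darboux's theorem (Szegő [16], Theorem 8.4). If $H^*$ is analytic on a disc of radius exceeding 1, the $j$th coefficient of $H^*(s)\prod(1-\zeta_ks)^{\gamma_k}$ is
$$\sum_k\zeta_k^jj^{-\gamma_k-1}\{H_k/\Gamma(-\gamma_k)+O(j^{-1})\},$$
where $H_k$ is the value at $1/\zeta_k$ of the function with its $k$th factor removed. Since all $\delta_k$ lie in $[-\frac12,\frac12)$, this gives $\tilde\alpha_j=O(j^{-1/2})$, $\tilde\beta_j=O(j^{\delta^+-1})$ and, for constants $N_k\ne0$,
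$$A_{klt}\sim\frac{N_k\zeta_k^{t-1}t^{l-1-\delta_k}}{\Gamma(l-\delta_k)},\qquad B_{kj}\sim\frac{\zeta_k^jj^{\delta_k}}{N_k\Gamma(1+\delta_k)}.\tag{2.2}$$
Define
$$\Lambda_\delta(r,\tau)=\frac{\sin\pi\delta}{\pi}\,\frac{(\tau/r)^\delta}{r+\tau},\qquad r,\tau>0.$$

**Lemma 1.** *We have $\lambda_{tj}=\sum_k\lambda_{ktj}+\lambda^*_{tj}$, where*
$$\lambda_{ktj}=\frac{\delta_k\zeta_kA_{k1t}B_{kj}}{t+j},\qquad|\lambda^*_{tj}|\le K\frac{t^{-1/2}(j+1)^{\delta^+-1}}{t+j}.\tag{2.3}$$
*Moreover*
$$|\lambda_{ktj}|\le K\frac{\{(j+1)/t\}^{\delta_k}}{t+j},\tag{2.4}$$
*and $n\zeta_k^{-t-j}\lambda_{ktj}\to\Lambda_{\delta_k}(r,\tau)$ when $t/n\to r>0$ and $j/n\to\tau>0$.*

*Proof.* Write $-s\tilde\alpha'/\tilde\alpha=s\tilde\beta'/\tilde\beta=\sum_{l\ge1}\chi_ls^l$. Then $\chi_l=\sum_k\delta_k\zeta_k^l+\chi_l^*$, where $\chi_l^*$ decays geometrically.

Multiply the last sum in (2.1) by $t+j=\mu+(t+j-\mu)$, and express $\mu\tilde\alpha_\mu$ and $\nu\tilde\beta_\nu$ as convolutions with $\chi$. We obtain the sum of $\tilde\alpha_\mu\chi_l\tilde\beta_\nu$ over $\mu+l+\nu=t+j$ with $\mu<t$, minus the same sum with $\nu>j$. Since $\nu>j$ implies $\mu<t$,
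$$(t+j)\lambda_{tj}=\sum_{\mu=0}^{t-1}\sum_{\nu=0}^j\tilde\alpha_\mu\tilde\beta_\nu\chi_{t+j-\mu-\nu}.$$
Substituting for $\chi_l$ gives (2.3). The rest follows from (2.2) and the identity $\delta/\{\Gamma(1-\delta)\Gamma(1+\delta)\}=\pi^{-1}\sin\pi\delta$. □

In particular, if all $|d_k|<\frac12$, then (R) gives the constant in (1.4):
$$tEu_t^2\to\sum_k\int_0^\infty\Lambda_{d_k}^2(1,\tau)\,d\tau=\sum_k\frac{d_k\tan\pi d_k}{\pi}.\tag{2.5}$$

The vector $e=(e_1,\dots,e_n)$ is an invertible linear function of $(y_1,\dots,y_n)$, so it determines $(x_{m+1},\dots,x_n)$ linearly. The solutions of $\sum p_jy_{t-j}=0$, $m<t\le n$, are spanned by the coefficient sequences of $(1-\zeta_ks)^{-l}$, $1\le l\le m_k$. Hence the map $e\mapsto(x_{m+1},\dots,x_n)$ has kernel
$$\mathcal D_n=\mathbb R^n\cap\operatorname{span}\{(A_{klt})_{t\le n}:\ 1\le k\le q,\ 1\le l\le m_k\}.\tag{2.6}$$

## 3. Optimal weights

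In this section $J$ stands for an arbitrary number in $[1,\infty)$, and $\kappa_k$ is defined by (1.7). Let $I_k$ consist of $1,\dots,m_k$, together with $0$ if $\delta_k=-\frac12$. The first lemma concerns a single $k$, which we drop from the notation, except in $m_k$. We write $\varphi=d^2+\kappa^2$.

**Lemma 2.** *There is a real continuous function $a$ on $(0,1]$, with $|a(r)|\le Kr^{-1/4}$, such that*
$$\int_0^1a(r)r^{l-1-\delta}\,dr=1,\qquad l\in I,\tag{3.1}$$
*and such that the function*
$$b(\tau)=\Lambda_\delta(1,\tau)-\int_0^1a(r)\Lambda_\delta(r,\tau)\,dr\tag{3.2}$$
*satisfies $|b(\tau)|\le K\tau^{-\gamma}$, $\tau>0$, for all $\gamma$ in a neighbourhood of $\frac12$. For some real $c_l$,*
$$\frac{a(r)}J=\int_0^\infty\Lambda_\delta(r,\tau)b(\tau)\,d\tau+\sum_{l=1}^{m_k}c_lr^{l-1-\delta},\qquad0<r\le1.\tag{3.3}$$
*Finally,*
$$a(1)=\varphi,\qquad\frac1J\int_0^1a^2+\int_0^\infty b^2=\frac\varphi J.\tag{3.4}$$

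*Proof.* Write $\mathcal Mf(z)=\int_0^\infty f(r)r^{z-1}dr$, and set
$$R(z)=\frac{\Gamma(z+i\kappa)\Gamma(z-i\kappa)}{\Gamma(z+d)\Gamma(z-d)}.$$
This function is analytic for $\operatorname{Re}z>0$. By Stirling's formula, $R(z)=1-\varphi/z+O(|z|^{-2})$ there as $|z|\to\infty$. Define
$$a(r)=\varphi+\frac1{2\pi i}\int_{\operatorname{Re}z=1/4}\left\{1-R(z)-\frac\varphi z\right\}r^{-z}\,dz,\qquad0<r\le1,\tag{3.5}$$
and $a(r)=0$ for $r>1$.

The last term in (3.5) is real, continuous and $O(r^{-1/4})$. Moving the contour to the right shows that it vanishes for $r\ge1$. Thus $a(1)=\varphi$, and $\mathcal Ma=1-R$ for $\operatorname{Re}z>\frac14$. For $l\in I$, the number $l-\delta+d=l-m_k$ is a non-positive integer. Therefore $R(l-\delta)=0$, which is (3.1).

The bound on $b$ follows, when $\delta>-\frac12$, from
$$\frac{(\tau/r)^\delta}{r+\tau}\le r^{\gamma-1}\tau^{-\gamma},\qquad0\le\gamma+\delta\le1.\tag{3.6}$$
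When $\delta=-\frac12$ this covers only $\gamma\ge\frac12$. But $\Lambda_{1/2}-\Lambda_{-1/2}=\pi^{-1}(r\tau)^{-1/2}$, so (3.1) with $l=0$ allows us to use $\Lambda_{1/2}$ in (3.2). That covers $\gamma<\frac12$.

It follows that $\mathcal Mb$ is analytic in a strip about $\operatorname{Re}z=\frac12$. We use the beta integral $\int_0^\infty\tau^{z-1}(1+\tau)^{-1}d\tau=\pi/\sin\pi z$, $0<\operatorname{Re}z<1$. It gives
$$\mathcal Mb(z)=R(z)\frac{\sin\pi\delta}{\sin\pi(z+\delta)},$$
first for $\operatorname{Re}z$ slightly above $\frac12$, and then throughout the strip by continuation.

Fix $\gamma\in(\delta,\frac12)$ close to $\frac12$, and let $w(r)$, $r>0$, be the integral in (3.3). It is continuous, and
$$\int_0^\infty|\Lambda_\delta(r,\tau)b(\tau)|\,d\tau\le Kr^{-\gamma}.\tag{3.7}$$
Since $0<\gamma-\delta<1$ and $\int|b(\tau)|\tau^{\gamma-1}d\tau<\infty$, Fubini's theorem gives, on $\operatorname{Re}z=\gamma$,
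$$\mathcal Mw(z)=\mathcal Mb(z)\frac{\sin\pi\delta}{\sin\pi(z-\delta)}=R(z)T(z),\qquad T(z)=\frac{\sin^2\pi d}{\sin^2\pi z-\sin^2\pi d}.$$
The reflection formula and the definition of $\kappa$ yield the factorization
$$\frac1{R(z)R(1-z)}=\frac{\sin^2\pi z+\sinh^2\pi\kappa}{\sin^2\pi z-\sin^2\pi d}=1+JT(z).$$
Hence
$$\mathcal M(Jw-a)(z)=\frac1{R(1-z)}-1.\tag{3.8}$$

In $\operatorname{Re}z\le\gamma$ the right side of (3.8) is $O(|z|^{-1})$ at infinity. It is analytic there apart from simple poles at $z=1-l+\delta$, $1\le l\le m_k$. The principal parts are multiples of the transforms of $r^{l-1-\delta}1(r\le1)$. After subtracting them we have, by the Paley–Wiener theorem, the transform of a function vanishing on $(0,1)$. This proves (3.3) almost everywhere, and so on all of $(0,1]$ by continuity.

Finally, evaluate (3.3) at $r=1$ and subtract its integral against $a(r)\,dr$. The order of integration may be changed by (3.7). Using (3.1) and (3.2) we obtain $\varphi/J-J^{-1}\int a^2=\int b^2$. □

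We now restore the index $k$, writing $a_k$, $b_k$, $c_{kl}$. These agree for conjugate $\zeta_k$.

**Lemma 3.** *For large $n$ there are real weights $a_{tn}$, $1\le t<n$, with*
$$|a_{tn}|\le Kn^{-1}(t/n)^{-1/4},\tag{3.9}$$
*such that $e_n-\sum_{t<n}a_{tn}e_t-x_n$ is a linear combination of $x_{m+1},\dots,x_{n-1}$, and*
$$n\left\{\frac1J\sum_{t<n}a_{tn}^2+E\Big(u_n-\sum_{t<n}a_{tn}u_t\Big)^2\right\}\to\frac{\Phi(J)}J.\tag{3.10}$$

*Proof.* Put $A_{k0t}=A_{k1t}/t$ and $F_{klt}=A_{klt}/A_{kln}$, $l\in I_k$. By (2.2),
$$\zeta_k^{n-t}F_{klt}\to r^{l-1-\delta_k}\ \text{ as }t/n\to r>0,\qquad|F_{klt}|\le K(t/n)^{l-1-\delta_k}.\tag{3.11}$$
Start with the real weights $n^{-1}\sum_k\zeta_k^{n-t}a_k(t/n)$. By (R) and (3.1), they satisfy the equations
$$\sum_{t<n}a_{tn}F_{klt}=1,\qquad1\le k\le q,\quad l\in I_k,\tag{3.12}$$
with error $o(1)$.

The matrix with entries $n^{-1}\sum_{n/2<t<n}F_{klt}\overline{F_{k'l't}}$ has a block diagonal limit. This limit is nonsingular, each block being the Gram matrix of distinct powers on $(\frac12,1)$. We can therefore make (3.12) exact by adding to the weights a combination of the $n^{-1}\overline{F_{klt}}\,1(t>n/2)$ with coefficients $o(1)$. The equations are closed under conjugation, so we may take the real part of this correction. Now (3.9) holds, and by (R)
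$$n\sum_{t<n}a_{tn}^2\to\sum_k\int_0^1a_k^2.\tag{3.13}$$

By (3.12), the linear form $e_n-\sum a_{tn}e_t$ vanishes on $\mathcal D_n$. It is thus a combination of $x_{m+1},\dots,x_n$. Comparing coefficients of $e_n$ shows that $x_n$ has coefficient 1.

It remains to treat the second term of (3.10). By (2.3) the $\ell^2$ norm of $(\lambda^*_{tj})_{j\ge0}$ is $O(t^{-3/2})$. So $\lambda^*$ contributes $O(n^{-3/4})$ to the $L^2$ norm of $u_n-\sum a_{tn}u_t$. Put
$$b_{kjn}=\lambda_{knj}-\sum_{t<n}a_{tn}\lambda_{ktj}.$$
Lemma 1 and (R) show that $n\zeta_k^{-n-j}b_{kjn}\to b_k(\tau)$ when $j/n\to\tau>0$. By (2.4), (3.6) and (3.9),
$$n|b_{kjn}|\le K\{(j+1)/n\}^{-\gamma}$$
for all $\gamma$ near $\frac12$. To obtain this when $\delta_k=-\frac12$ and $\gamma<\frac12$, first use (3.12) with $l=0$ to replace $(t+j)^{-1}$ in (2.3) by $(t+j)^{-1}-t^{-1}$. This raises the exponent in (2.4) to $\frac12$.

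Another application of (R) gives $nE(u_n-\sum a_{tn}u_t)^2\to\sum_k\int b_k^2$. With (3.13) and (3.4), this proves (3.10). □

## 4. Minimum mean squared error

Henceforth $J$ is again given by (1.6). When it is finite, put $\psi_0=-g'/g$, so that
$$E\psi_0(\varepsilon_0)=0,\qquad E\varepsilon_0\psi_0(\varepsilon_0)=1,\qquad E\psi_0^2(\varepsilon_0)=J.$$
Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, and let $\|\cdot\|$ denote Euclidean norm. We need a smoothness bound that does not depend on $n$.

**Lemma 4.** *Let $J<\infty$. There is a bounded nondecreasing function $\omega$, depending only on $g$ and with $\omega(0+)=0$, having the following property. For every $n$ and every Borel $F:\mathbb R^n\to[-1,1]$, the function $G(\xi)=EF(\varepsilon+\xi)$ is differentiable, and*
$$w\cdot\nabla G(\xi)=E\Big\{F(\varepsilon+\xi)\sum_tw_t\psi_0(\varepsilon_t)\Big\},\qquad\|\nabla G(\xi)-\nabla G(\xi')\|\le\omega(\|\xi-\xi'\|).$$

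*Proof.* The function $g^{1/2}$ has an $L^2$ derivative, of squared norm $J/4$. Hence $f_\xi(v)=\prod_tg^{1/2}(v_t-\xi_t)$ is continuously differentiable in $\xi$ as an element of $L^2(\mathbb R^n)$. Since $G(\xi)=\int Ff_\xi^2$, we have $w\cdot\nabla G(\xi)=2\int Ff_\xi\,\partial_wf_\xi$, where $\partial_w$ differentiates in $\xi$. This is the first formula.

Let the $Z_t$ be iid, with density proportional to the squared modulus of the Fourier transform of $g^{1/2}$. They are symmetric with variance $J/4$. Put $Y=|e^{iZ\cdot(\xi-\xi')}-1|^2$. For $\|w\|=1$, the Schwarz inequality and Plancherel's theorem give
$$|w\cdot\{\nabla G(\xi)-\nabla G(\xi')\}|\le(J\,EY)^{1/2}+2[E\{(w\cdot Z)^2Y\}]^{1/2}.$$
Here $Y\le4$ and $EY\le J\|\xi-\xi'\|^2/4$. The right side is therefore bounded. By (U), it tends to zero with $\|\xi-\xi'\|$, uniformly in $n$ and $w$. □

**Theorem 1.** *Under the conditions of Section 1,*
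$$\lim_{n\to\infty}nP_n=\lim_{n\to\infty}nQ_n=\frac1J\sum_{k=1}^q\left[d_k^2+\frac1{\pi^2}\operatorname{arsinh}^2\{(J-1)^{1/2}\sin\pi d_k\}\right],\tag{4.1}$$
*the limit being zero if $J=\infty$.*

*Proof.* We may take $\mathcal F_n$ to be generated by $x_{m+1},\dots,x_n$, since by stationarity this only replaces $n$ by $n-m$. Write
$$x_n-E(x_n\mid\mathcal F_{n-1})=\varepsilon_n+V_n.\tag{4.2}$$
As $V_n$ is independent of $\varepsilon_n$, we have $P_n=EV_n^2$. The left side of (4.2) is $\mathcal F_n$-measurable, so $Q_n\le P_n$. It suffices to bound $P_n$ above and $Q_n$ below.

Lemma 3 with $J$ replaced by 1 provides, for $t\ge t_0$ say, linear $\mathcal F_t$-measurable residuals
$$\tilde e_t=\varepsilon_t+v_t,\qquad Ev_t^2\le K/t.\tag{4.3}$$
Here $v_t$ is a linear form in innovations prior to $t$. By (U), the $tv_t^2$ are uniformly integrable. For $t<t_0$ put $\tilde e_t=0$ and $v_t=-\varepsilon_t$.

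*Upper bound.* If $J=1$, let $J'=1$ and $\psi(v)=v$. Otherwise fix $J'\in(1,J)$, choose $\phi$ for which the ratio in (1.6) exceeds $J'$, and let $\psi=\{\phi-E\phi(\varepsilon_0)\}/E\phi'(\varepsilon_0)$. In either case $\psi'$ is bounded and continuous, and
$$E\psi(\varepsilon_0)=0,\qquad E\psi'(\varepsilon_0)=1,\qquad E\psi^2(\varepsilon_0)\le1/J'.$$
With the weights given by Lemma 3 for $J'$, define
$$\hat\varepsilon_n=e_n-\sum_{t<n}a_{tn}e_t+\sum_{t<n}a_{tn}\{\tilde e_t-\psi(\tilde e_t)\}.\tag{4.4}$$
Then $x_n-\hat\varepsilon_n$ is $\mathcal F_{n-1}$-measurable, and $\hat\varepsilon_n-\varepsilon_n$ is independent of $\varepsilon_n$. Thus $P_n\le E(\hat\varepsilon_n-\varepsilon_n)^2$. Now
$$\hat\varepsilon_n-\varepsilon_n=\Big(u_n-\sum a_{tn}u_t\Big)-\sum a_{tn}\psi(\varepsilon_t)-\sum a_{tn}\rho_t,\tag{4.5}$$
where $\rho_t=\psi(\varepsilon_t+v_t)-\psi(\varepsilon_t)-v_t$. The first two terms are independent and centred. By (3.10), their sum has mean square at most $\{\Phi(J')/J'+o(1)\}/n$.

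We show that the third term has $L^2$ norm $o(n^{-1/2})$. Indices $t<t_0$ contribute $O(n^{-3/4})$. For $t\ge t_0$, the mean of $\rho_t$ given earlier innovations is $D(v_t)$, where $D(v)=E\psi(\varepsilon_0+v)-v$. The martingale differences $\rho_t-D(v_t)$ have variance at most $K/t$, so by (3.9) they too contribute $O(n^{-3/4})$.

Finally $|D(v)|\le K|v|$, and $D(v)=o(|v|)$ as $v\to0$. Uniform integrability therefore gives $tED^2(v_t)\to0$. The remaining contribution is at most
$$\sum_{t_0\le t<n}|a_{tn}|\{ED^2(v_t)\}^{1/2}=o(n^{-1/2}).$$
Hence $\limsup nP_n\le\Phi(J')/J'$. Let $J'$ increase to $J$. As $\Phi(J')=O(\log^2J')$ for large $J'$, this also settles the case $J=\infty$.

*Lower bound.* Let $J<\infty$, and use the functions of Lemma 2 for this $J$. We construct a variable which is correlated with $\varepsilon_n$ but almost orthogonal to every function of the sample.

Fix $M>1$; constants may now depend on $M$. With $\lambda_j=(\lambda_{1j},\dots,\lambda_{nj})$, define the real quantities
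$$\theta_j=n^{-1/2}\sum_k\zeta_k^{-n-j}b_k(j/n)\,1(n/M<j\le Mn),$$
$$w^0_t=n^{-1/2}\sum_k\sum_{l=1}^{m_k}c_{kl}F_{klt},\qquad w=w^0+\sum_j\theta_j\lambda_j,$$
$$S_n=\sum_{t=1}^nw_t\psi_0(\varepsilon_t)-\sum_j\theta_j\varepsilon_{-j}.\tag{4.6}$$
Note that $w^0\in\mathcal D_n$. For $t\le n$ and $n/M<j\le Mn$, Lemma 1 gives $|\lambda_{tj}|\le Kn^{-1}(t/n)^{-\delta^+}$. Consequently
$$\|\lambda_j\|\le Kn^{-1/2}\ \text{ for such }j,\qquad\sum_j|\theta_j|\,\|\lambda_j\|\le K.\tag{4.7}$$

Let $w_{kM}(r)$ be the right side of (3.3), with the integral restricted to $(1/M,M)$. By Lemma 1, (3.11) and (R),
$$n^{1/2}w_t-\sum_k\zeta_k^{t-n}w_{kM}(t/n)\to0\qquad\text{when }t/n\to r\in(0,1].$$
Both terms are bounded by $K(t/n)^{-\delta^+}$. Using (R) again,
$$n^{1/2}w_n\to\sum_kw_{kM}(1),\qquad ES_n^2\to\sum_k\Big\{J\int_0^1w_{kM}^2+\int_{1/M}^Mb_k^2\Big\}.\tag{4.8}$$

We claim that
$$E\{E(S_n\mid\mathcal F_n)\}^2\to0.\tag{4.9}$$
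Write the sign of $E(S_n\mid\mathcal F_n)$ as $F(e)$. By (2.6), $F$ can be taken invariant under translation by $\mathcal D_n$. The function $G$ of Lemma 4 is then also invariant, so $w^0\cdot\nabla G=0$. Conditioning on $\varepsilon_0,\varepsilon_{-1},\dots$, and writing $u=(u_1,\dots,u_n)$, we find
$$E|E(S_n\mid\mathcal F_n)|=E\{S_nF(e)\}=\sum_j\theta_jE\{\lambda_j\cdot\nabla G(u)-\varepsilon_{-j}G(u)\}.\tag{4.10}$$

The vector $u^{(j)}=u-\lambda_j\varepsilon_{-j}$ is independent of $\varepsilon_{-j}$. Hence
$$E\{\varepsilon_{-j}G(u)\}=\int_0^1E\{\varepsilon_{-j}^2\,\lambda_j\cdot\nabla G(u^{(j)}+\tau\varepsilon_{-j}\lambda_j)\}\,d\tau.$$
Compare this, and also $E\{\lambda_j\cdot\nabla G(u)\}$, with $E\{\lambda_j\cdot\nabla G(u^{(j)})\}$. By Lemma 4, the $j$th expectation on the right of (4.10) has modulus at most
$$\|\lambda_j\|\,E\{(1+\varepsilon_0^2)\,\omega(\|\lambda_j\||\varepsilon_0|)\}.$$
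So (4.10) tends to zero, by (4.7) and dominated convergence. By (U) the $S_n^2$ are uniformly integrable, and hence so are the $\{E(S_n\mid\mathcal F_n)\}^2$. This proves (4.9).

Next, $\tilde e_n=c\cdot e$ for a vector $c$ orthogonal to $\mathcal D_n$, so
$$E(S_n\tilde e_n)=c\cdot w-\sum_j\theta_j\,c\cdot\lambda_j=c\cdot w^0=0.$$
Therefore $-E(S_nv_n)=E(S_n\varepsilon_n)=w_n$. Put
$$\Delta_n=\varepsilon_n-E(\varepsilon_n\mid\mathcal F_n)=E(v_n\mid\mathcal F_n)-v_n.$$
From (4.3) and (4.9),
$$E(S_n\Delta_n)=w_n+E\{v_nE(S_n\mid\mathcal F_n)\}=w_n+o(n^{-1/2}).$$
Expanding $E(n^{1/2}\Delta_n-S_n)^2\ge0$ and using (4.8), we obtain
$$\liminf_{n\to\infty}nQ_n\ge\sum_k\Big\{2w_{kM}(1)-J\int_0^1w_{kM}^2-\int_{1/M}^Mb_k^2\Big\}.\tag{4.11}$$
As $M\to\infty$, $w_{kM}\to a_k/J$ pointwise and in $L^2(0,1)$, by (3.3) and (3.7). By (3.4), the right side of (4.11) tends to $2\Phi(J)/J-\Phi(J)/J=\Phi(J)/J$. □

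Theorem 1 also covers an unknown mean. A predictor which is equivariant under addition of a constant to the data is $x_{n-1}$ plus a function of the first differences. For a FARIMA model, the best constant among such predictors is therefore (4.1) with $d$ replaced by $d-1$.

## 5. Entropy

Let $h$ denote differential entropy. In the Gaussian case $h(x_1,\dots,x_n)-nh(\varepsilon_0)$ is half the logarithm of a Toeplitz determinant. By the Fisher–Hartwig formula, proved for such spectra by Widom [17], that determinant grows like $n^{\sum d_k^2}$. We now find the non-Gaussian exponent.

Suppose that $J<\infty$, and that $L(v)=E\log\{g(\varepsilon_0)/g(\varepsilon_0+v)\}$ satisfies
$$L(v)\le Kv^2\ \text{ for all }v,\qquad L(v)/v^2\to J/2\ \text{ as }v\to0.\tag{5.1}$$
This holds if $\log g$ has a bounded continuous second derivative, as for logistic and Student densities. It also holds for the Laplace density. Since $g$ is bounded and has finite variance, $h(\varepsilon_0)$ is finite.

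**Theorem 2.** *Under the above conditions,*
$$n\{h(x_n\mid\mathcal F_{n-1})-h(\varepsilon_0)\}\to\tfrac12\Phi(J),\tag{5.2}$$
*and consequently*
$$h(x_1,\dots,x_n)=nh(\varepsilon_0)+\tfrac12\Phi(J)\log n+o(\log n).\tag{5.3}$$

*Proof.* We keep the notation of the preceding proof, including the shifted $\mathcal F_n$. Since $\tilde e_n-x_n$ is $\mathcal F_{n-1}$-measurable, $V_n=v_n-E(v_n\mid\mathcal F_{n-1})$. Thus the $nV_n^2$ are uniformly integrable. By Theorem 1 their means tend to $C=\Phi(J)/J$.

Put $Y_n=\varepsilon_n+V_n$, and let $f_n$ be its conditional density given $\mathcal F_{n-1}$. The expression in braces in (5.2) is
$$H_n=E\log\{g(\varepsilon_n)/f_n(Y_n)\}.$$
Jensen's inequality gives $E\log\{g(Y_n)/f_n(Y_n)\}\le0$, so $H_n\le EL(V_n)$. By (5.1) and uniform integrability, $\limsup nH_n\le JC/2$.

For the reverse inequality, let $W_n$ be $V_n1(|V_n|\le n^{-1/4})$ minus its conditional mean given $\mathcal F_{n-1}$. Then $|W_n|\le2n^{-1/4}$. Also $nE(W_n-V_n)^2\to0$, by uniform integrability and because $E(V_n\mid\mathcal F_{n-1})=0$.

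Take $\phi$ as in (1.6). For large $n$, $1+W_n\phi>0$, and
$$E\left[\{1+W_n\phi(Y_n)\}\frac{f_n(Y_n)}{g(\varepsilon_n)}\right]\le E\int\{1+W_n\phi(v)\}f_n(v)\,dv=1.$$
By Jensen's inequality and Taylor expansion,
$$H_n\ge E\log\{1+W_n\phi(Y_n)\}\ge E\{W_n\phi(Y_n)\}-\{\tfrac12+o(1)\}E\{W_n^2\phi^2(Y_n)\}.$$
Now $\varepsilon_n$ is independent of $(V_n,W_n)$, and $EW_n=0$. Using uniform integrability once more,
$$nE\{W_n\phi(Y_n)\}\to CE\phi'(\varepsilon_0),\qquad nE\{W_n^2\phi^2(Y_n)\}\to CE\phi^2(\varepsilon_0).$$
Thus $\liminf nH_n\ge C\{E\phi'(\varepsilon_0)-\frac12E\phi^2(\varepsilon_0)\}$. By (1.6), the supremum of the right side over $\phi$ is $JC/2$. This proves (5.2), and (5.3) follows from the chain rule. □

The difference $h(x_1,\dots,x_n)-nh(\varepsilon_0)$ is the mutual information between the sample and the unobserved past. For a given spectrum, its logarithmic growth rate is therefore least under Gaussianity, and strictly so unless every $d_k$ is an integer.

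Finally we return to truncation, with all $|d_k|<\frac12$. The product $\prod_{t\le n}g(e_t)$ is the likelihood obtained by setting pre-sample values to zero; for Gaussian $g$ it is the likelihood which CSS maximizes. Its Kullback–Leibler divergence from the true density is
$$nh(\varepsilon_0)+\sum_{t=1}^nEL(u_t)-h(x_1,\dots,x_n).$$
By (2.5), (U), (5.1) and (5.3), this equals
$$\frac12\sum_{k=1}^q\left\{\frac{Jd_k\tan\pi d_k}{\pi}-d_k^2-\kappa_k^2\right\}\log n+o(\log n).\tag{5.4}$$

## References

[1] Babayan, N. M. and Ginovyan, M. S. (2023). Asymptotic behavior of the prediction error for stationary sequences. *Probab. Surv.* **20** 664–721.

[2] Breidt, F. J. and Hsu, N.-J. (2005). Best mean square prediction for moving averages. *Statist. Sinica* **15** 427–446.

[3] Chan, N. H., Huang, S.-F. and Ing, C.-K. (2013). Moment bounds and mean squared prediction errors of long-memory time series. *Ann. Statist.* **41** 1268–1298.

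[4] Chigansky, P. and Kleptsyna, M. (2025). Asymptotic analysis of the finite predictor for fractional Gaussian noise. arXiv:2504.01562.

[5] Deift, P., Its, A. and Krasovsky, I. (2011). Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities. *Ann. of Math.* **174** 1243–1299.

[6] Godet, F. (2007). Linear prediction of long-memory processes: asymptotic results on mean-squared errors. arXiv:0705.1927.

[7] Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

[8] Ibragimov, I. A. and Solev, V. N. (1968). The asymptotic behavior of the prediction error of a stationary sequence with a spectral density of special type. *Theory Probab. Appl.* **13** 703–707.

[9] Inoue, A. (2002). Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes. *Ann. Appl. Probab.* **12** 1471–1491.

[10] Inoue, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. *Probab. Theory Related Fields* **140** 523–551.

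[11] Kanter, M. (1979). Lower bounds for nonlinear prediction error in moving average processes. *Ann. Probab.* **7** 128–138.

[12] Masreliez, C. J. (1975). Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Trans. Automat. Control* **20** 107–110.

[13] Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. *Ann. Statist.* **33** 1800–1842.

[14] Robinson, P. M. (2006). Conditional-sum-of-squares estimation of models for stationary time series with long memory. *IMS Lecture Notes Monogr. Ser.* **52** 130–137. arXiv:math/0702782.

[15] Shepp, L. A., Slepian, D. and Wyner, A. D. (1980). On prediction of moving-average processes. *Bell System Tech. J.* **59** 367–415.

[16] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

[17] Widom, H. (1973). Toeplitz determinants with singular generating functions. *Amer. J. Math.* **95** 333–383.
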